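\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cone}{\mathfrak{C}}
\newcommand{\apex}{\mathfrak{o}}
\newcommand{\HK}{\operatorname{HK}}
\newcommand{\PT}{\operatorname{PT}}
\newcommand{\Lift}{\mathcal{L}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\title[Equivalence of HK and Cone-Wasserstein Connections]{On the Equivalence of Hellinger-Kantorovich and Cone-Wasserstein Connections Along Arbitrary Geodesics}
\author{Claude}
\date{Autonomous unpublished manuscript}

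\begin{document}

\begin{abstract}
The Hellinger-Kantorovich (HK) distance between nonnegative measures is a Wasserstein distance between suitable lifts to a metric cone. Saidi, Mena and Gunsilius extended this correspondence to tangent spaces along a class of regular geodesics, and used it to approximate HK parallel transport under a further smoothness hypothesis on a family of projections. We extend the tangent-space equivalence to every HK geodesic on $\R^d$. We construct parallel transport between any two interior times of any geodesic, and show that the smoothness hypothesis is automatic. We then determine whether a lift can also preserve the Levi-Civita connection. If the logarithm of the radius is suitably spread over an interval of length $L$, Wasserstein parallel transport on the cone reproduces HK parallel transport with error $O(L^{-1})$, and with error $O(L^{-2})$ after a single final projection. For every geodesic that moves mass smoothly in some region, both rates are optimal and no lift is exact. The smallest discrepancy between the two tangent projections that can be guaranteed for all measures is asymptotic to $\pi/(2L)$.
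\end{abstract}

\maketitle

\section{Introduction}

A distribution observed over time may move, and it may also gain or lose mass. The Hellinger-Kantorovich, or Wasserstein--Fisher--Rao, distance measures both effects at once \citep{kmv,lms16,chizat,lms18}. To compare the infinitesimal changes of two different measures, however, a distance is not enough. One also needs tangent spaces and a parallel transport between them.

For the Wasserstein space these objects are well understood. \citet{ag} and \citet{gigli} constructed the covariant derivative and parallel transport along curves with Lipschitz velocity, and \citet{smwg} turned the construction into a method for statistical prediction. Since HK distances are Wasserstein distances between lifts to a cone, one would like to carry this whole calculus over to the unbalanced setting.

Several parts of the HK theory are in place. \citet{lms18} represented every HK geodesic as a superposition of cone geodesics. \citet{lms23} proved interior regularity of the dual potentials and constructed a transport-growth flow for arbitrary endpoint measures. \citet{gv} described the HK space through a Riemannian submersion, and \citet{clancy} computed its covariant derivative. More recently, \citet{sturm} computed its sectional curvature and \citet{sartor} developed a first-order calculus at arbitrary measures. The work closest to ours is that of \citet{smg}. Their Theorem 3.13 lifts an HK geodesic to an optimal Wasserstein geodesic whose radius is a function of position, together with an isometry of tangent spaces. It assumes supports of small diameter, a bounded velocity with an injective flow, a uniquely solvable continuity-reaction equation, and radii bounded away from $0$ and $\infty$. Their Theorem 4.11 approximates HK parallel transport in $N$ steps with error $O(N^{-1})$. It also assumes densities, uniformly Lipschitz velocities, and that a certain family of projections is $C^2$ in operator norm.

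Two questions remain. The first is which of these assumptions are needed. The second concerns the strength of the equivalence. In \citet{smg} the HK covariant derivative is recovered from the Wasserstein one by an additional projection onto the HK tangent space, and their algorithm applies that projection at every step. Is there a lift along which the two connections actually agree, so that HK parallel transport \emph{is} Wasserstein parallel transport?

We address these questions with three groups of results. First, the lifting theorem holds for every HK geodesic, and all optimal lifts can be listed (Theorem \ref{thm:lift}). This part rests on the interior regularity found by \citet{lms23}, for which we give a short quantitative proof. Second, HK parallel transport exists in the interior of every geodesic, and up to the endpoints for the admissible geodesics of \citet{smg}. The projections they assume to be $C^2$ are real analytic, and their scheme converges at the sharp rate $N^{-1}$ with an explicit constant (Theorems \ref{thm:exist} and \ref{thm:scheme}). Third, and this is our main contribution, the two connections agree in the limit of lifts that are spread out in the radial variable, and in general only in that limit. If $L$ is the length of the range of $\log r$, the best possible discrepancy has order exactly $L^{-1}$. We prove this for the tangent projections at every measure whose HK projection is not the identity (Theorem \ref{thm:defect}), and for parallel transport along every geodesic that moves mass smoothly somewhere (Theorem \ref{thm:main}).

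Section \ref{sec:setup} fixes the setting. Section \ref{sec:lift} lifts arbitrary geodesics and compares the two tangent projections. Section \ref{sec:pt} treats parallel transport. The proofs are collected in Appendix \ref{sec:proofs}.

\section{Setup and Background}\label{sec:setup}

All measures are finite, nonnegative and Borel. Base measures live on $\R^d$, $d\ge1$, with no condition on their supports or densities. Geodesics are minimizing, have constant speed and are defined on $[0,1]$. We ignore the trivial HK geodesic $\mu_t\equiv0$. The main symbols are listed in Appendix \ref{sec:notation}.

\subsection{The Metric Cone}
The cone $\Cone$ is $\R^d\times[0,\infty)$ with $\R^d\times\{0\}$ collapsed to the apex $\apex$. For $z=(x,r)$ and $z'=(x',r')$,
\[
d_\Cone(z,z')^2=r^2+r'^2-2[z,z'],\qquad [z,z']\triangleq rr'\cos(|x-x'|\wedge\pi).
\]
Dilations are written $\alpha z=(x,\alpha r)$. The set $\Cone^\circ=\Cone\setminus\{\apex\}$ is a Riemannian manifold with metric $r^2|dx|^2+dr^2$, on which we also use the coordinate $y=\log r$. We always write tangent vectors as pairs $(a,b)\in\R^d\times\R$ in the \emph{orthonormal} frame $(r^{-1}\partial_{x_1},\dots,r^{-1}\partial_{x_d},\partial_r)$.

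For $\psi:\R^d\to\R$ put $j\psi=(\nabla\psi,2\psi)$. For $f=f(x,y)$ we have
\begin{equation}\label{eq:grad}
\nabla_\Cone(r^2f)=r\,(\nabla_xf,\;2f+\partial_yf),
\end{equation}
so that $\nabla_\Cone(r^2\psi)=r\,j\psi$. The Hessian of $r^2\psi$ is
\begin{equation}\label{eq:hess}
H_\psi=\begin{pmatrix}\nabla^2\psi+2\psi\,\mathrm{Id}&\nabla\psi\\ \nabla\psi^\top&2\psi\end{pmatrix}.
\end{equation}
Both $|j\psi|$ and $\|H_\psi\|$ are at most $\|\psi\|_{1,1}\triangleq2\|\psi\|_\infty+\|\nabla\psi\|_\infty+\operatorname{Lip}(\nabla\psi)$.

Let $p=(a,b)$ with $|p|<1$. The geodesic leaving $(x,r)$ with velocity $rp$ ends at $(x+X(p),rQ(p))$, and parallel transport along it is the rotation $R(p)$, where
\begin{equation}\label{eq:XQR}
X(p)=\frac a{|a|}\arctan\frac{|a|}{1+b},\qquad Q(p)=\sqrt{|a|^2+(1+b)^2},\qquad R(p)=\exp\begin{pmatrix}0&-X(p)\\X(p)^\top&0\end{pmatrix};
\end{equation}
see \citet[Proposition 3.3 and Appendix B]{smg}. These functions are real analytic on the unit ball, with $X(p)=a+O(|p|^2)$ and $Q(p)=1+b+O(|p|^2)$.

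\subsection{Lifts of Measures and Geodesics}
A measure $\lambda$ on $\Cone$ is a \emph{lift} of $\mu$ if $x_\#(r^2\lambda)=\mu$. It is \emph{deterministic} if $\lambda|_{\Cone^\circ}$ is concentrated on the graph of a Borel function $r=r(x)$. It has \emph{width at most $L$} if $\lambda|_{\Cone^\circ}$ is concentrated on a set $\{y_0\le y\le y_0+L\}$. We use the cone formula of \citet{lms18}:
\begin{equation}\label{eq:HK}
\HK(\mu_0,\mu_1)^2=\min\Big\{\int d_\Cone^2\,d\nu:\ \nu\text{ a measure on }\Cone\times\Cone\text{ whose marginals lift }\mu_0,\mu_1\Big\}.
\end{equation}
For a cone geodesic $\gamma$ we write $e_t(\gamma)=\gamma_t=(x_t,r_t)$.

\begin{defn}[Geodesic lift]
A geodesic lift of an HK geodesic $(\mu_t)$ is a measure $\Lambda$ on the space of cone geodesics, giving no mass to the constant curve $\apex$, such that $\lambda_t=(e_t)_\#\Lambda$ lifts $\mu_t$ for all $t$ and $(e_0,e_1)_\#\Lambda$ is optimal in \eqref{eq:HK}.
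\end{defn}

The curve $(\lambda_t)$ is then a geodesic for the quadratic Wasserstein distance $W_\Cone$, and $W_\Cone(\lambda_0,\lambda_1)=\HK(\mu_0,\mu_1)$. Wasserstein geodesics are superpositions of geodesics \citep{lisini}, so every curve of lifts with these two properties arises in this way, up to mass resting at $\apex$.

\begin{thm}[\citet{lms18}, Theorem 8.6]\label{thm:LMS}
Every HK geodesic has a geodesic lift. Conversely, interpolating an optimal plan in \eqref{eq:HK} along cone geodesics gives lifts of an HK geodesic.
\end{thm}

\subsection{Tangent Spaces}
Write $L^2(\mu)=L^2(\mu;\R^{d+1})$ and $L^2(\lambda)=L^2(\lambda|_{\Cone^\circ};\R^{d+1})$. The HK and Wasserstein tangent spaces are
\[
T_\mu=\overline{\{j\psi:\psi\in C_c^\infty(\R^d)\}}^{L^2(\mu)},\qquad
T_\lambda=\overline{\{\nabla_\Cone\Psi:\Psi\in C_c^\infty(\Cone^\circ)\}}^{L^2(\lambda)},
\]
with orthogonal projections $\Pi_\mu$ and $\Pi_\lambda$. A velocity-reaction pair $(v,\beta)$ of \citet{smg} is $(v,2\beta)$ in our notation. For a lift $\lambda$ of $\mu$, their lifting and projection operators are
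\[
(\Lift u)(x,r)=r\,u(x),\qquad (\Proj Z)(x)=\mathbb E[Z/r\mid x],
\]
where the conditional expectation is taken under $r^2\lambda$. The map $\Lift:L^2(\mu)\to L^2(\lambda)$ is an isometry with adjoint $\Proj$. If $\lambda$ is deterministic, then $\Lift$ is onto and $\Proj=\Lift^{-1}$.

A function in $C_b^1$ and its gradient are bounded pointwise limits of test functions and their gradients. Since $r^2\lambda$ is finite, \eqref{eq:grad} gives
\begin{equation}\label{eq:Cb1}
j\psi\in T_\mu\ \text{ for }\psi\in C_b^1(\R^d),\qquad \nabla_\Cone(r^2f)\in T_\lambda\ \text{ for }f\in C_b^1(\R^{d+1}).
\end{equation}
In particular $\Lift T_\mu\subset T_\lambda$ for every lift, with no bounds on the radius.

\section{Cone Lifting Without Regularity Assumptions}\label{sec:lift}

\subsection{Lifting Arbitrary Geodesics}
In the interior of a geodesic, the regularity needed for the method of characteristics is automatic. The next statement is in substance due to \citet{lms23}. We need a globally defined potential with an explicit norm, so we include a proof in Appendix \ref{pf:potential}.

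\begin{prop}[Velocity potentials]\label{prop:potential}
Let $(\mu_t)$ be an HK geodesic and $t\in(0,1)$. There is a unique $\mathbf v_t\in T_{\mu_t}$ such that
\begin{equation}\label{eq:velocity}
\frac d{dt}\int\psi\,d\mu_t=\langle j\psi,\mathbf v_t\rangle_{L^2(\mu_t)}\qquad\text{for all }\psi\in C_c^\infty(\R^d).
\end{equation}
It has the form $\mathbf v_t=j\varphi_t$ with $\|\varphi_t\|_{1,1}\le3/(t(1-t))$. For every geodesic lift $\Lambda$, almost every $\gamma$ satisfies $r_t>0$ and $\dot\gamma_t=r_t\mathbf v_t(x_t)$.
\end{prop}

Let $\gamma^{t,x}$ be the cone geodesic that passes through $(x,1)$ at time $t$ with velocity $\mathbf v_t(x)$. By the proposition it is defined for $\mu_t$-a.e.\ $x$.

\begin{thm}[Isometry and optimality for all geodesics]\label{thm:lift}
Let $(\mu_t)$ be any HK geodesic on $\R^d$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Fix $t\in(0,1)$. The geodesic lifts of $(\mu_t)$ are exactly the measures $((x,r)\mapsto r\gamma^{t,x})_\#\lambda$, where $\lambda$ is any lift of $\mu_t$ with $\lambda(\{\apex\})=0$. Along each of them, $\lambda_s$ solves the continuity equation on $(0,1)\times\Cone^\circ$ with velocity $\Lift\mathbf v_s$.
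\item There is a geodesic lift for which $\lambda_t$ is deterministic for all $t\in[0,1)$. It is also deterministic at $t=1$ if no mass travels a distance of exactly $\pi/2$. At all these times $\Lift$ and $\Proj$ are mutually inverse isometries between $L^2(\mu_t)$ and $L^2(\lambda_t)$, and between $T_{\mu_t}$ and $\Lift T_{\mu_t}\subset T_{\lambda_t}$.
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{pf:lift}. The condition in (b) means that $\{r_0r_1>0,\ |x_0-x_1|=\pi/2\}$ is $\Lambda$-null, which by (a) does not depend on $\Lambda$. It always holds under the diameter bound of \citet{smg}, and it cannot be dropped.

\begin{rmk}[The endpoints]\label{rmk:end}
For $i=1,2$ let $\gamma^i$ join $(0,1)$ to $(x_*,i)$, where $|x_*|=\pi/2$. Every plan in \eqref{eq:HK} between $2\delta_0$ and $5\delta_{x_*}$ has cost $7$, so $\delta_{\gamma^1}+\delta_{\gamma^2}$ is a geodesic lift of an HK geodesic. By \textup{(a)}, any geodesic lift of it charges dilates of both $\gamma^1$ and $\gamma^2$. If $\lambda_0$ sits at a single radius $\alpha$, then $\lambda_1$ charges both $(x_*,\alpha)$ and $(x_*,2\alpha)$. Thus no geodesic lift is deterministic at both ends. Moreover $\dim T_{\mu_0}=d+1$, while $\dim T_{\mu_t}=2(d+1)$ for $0<t<1$.
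\end{rmk}

\subsection{The Defect of a Lift}
In both geometries the covariant derivative is a total derivative followed by the tangent projection. The total derivatives correspond exactly under $\Lift$, as we recall in Section \ref{sec:pt}. Any difference between the connections therefore comes from the projections.

\begin{defn}[Defect]
The defect of a lift $\lambda$ of $\mu$ is the operator norm
\[
\delta(\lambda)=\|\Pi_\lambda\Lift-\Lift\Pi_\mu\|_{L^2(\mu)\to L^2(\lambda)}.
\]
We write $\delta_L(\mu)$ for its infimum over all lifts of $\mu$ of width at most $L$.
\end{defn}

Since $\Lift T_\mu\subset T_\lambda$, the operator above equals $\Pi_\lambda\Lift(1-\Pi_\mu)$. Taking adjoints gives
\begin{equation}\label{eq:dual}
\delta(\lambda)=\sup\{\dist(\Proj Z,T_\mu):Z\in T_\lambda,\ \|Z\|\le1\}\le1.
\end{equation}

\begin{rmk}[The lift at radius one]\label{rmk:one}
Suppose that $\mu$ has a smooth positive density $\rho$ on a ball $B$. For $a\in C_c^\infty(B;\R^d)$, integration by parts shows that
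\begin{equation}\label{eq:normal}
\Big(a,\ \frac{\nabla\cdot(\rho a)}{2\rho}\Big)\perp T_\mu.
\end{equation}
Hence $T_\mu\ne L^2(\mu)$. The construction of \citet{smg} starts from the lift with $r\equiv1$, for which every radial field lies in $T_\lambda$ by \eqref{eq:grad}. The field \eqref{eq:normal} is almost radial when $a$ oscillates rapidly in its own direction. That lift therefore has the largest possible defect, $\delta=1$.
\end{rmk}

To reduce the defect we spread the radius. The model is the infinite measure $\mu(dx)\,e^{-2y}dy$, known in ergodic theory as the extension of \citet{maharam}. We truncate it with the density of least Fisher information on an interval \citep{huber}, and set
\begin{equation}\label{eq:wide}
\lambda^L[\mu]=\mu(dx)\,e^{-2y}q(y)\,dy,\qquad q(y)=\frac2L\sin^2\Big(\frac{\pi y}L\Big)\mathbf 1_{[0,L]}(y).
\end{equation}

\begin{thm}[Sharp defect bounds]\label{thm:defect}
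Let $\mu$ be any measure on $\R^d$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item For every $L>0$, $\delta(\lambda^L[\mu])\le\pi/L$.
\item If $T_\mu=L^2(\mu)$, every lift of $\mu$ has defect zero. Otherwise every lift has positive defect, and there is $c(\mu)>0$ such that $\delta_L(\mu)\ge c(\mu)/(1+L)$ for all $L\ge0$.
\item In every dimension, $\displaystyle\lim_{L\to\infty}L\,\sup_\mu\delta_L(\mu)=\frac\pi2$.
\end{enumerate}
\end{thm}

We prove this in Appendix \ref{pf:defect}. The first case of (b) includes finitely supported measures. The lower bounds allow the radial law to depend on $x$ in an arbitrary measurable way.

\section{Hellinger-Kantorovich Parallel Transport via the Cone}\label{sec:pt}

\subsection{Exact Parallel Transport}
Fix an HK geodesic $(\mu_t)$. The following notion lets us treat interior times of arbitrary geodesics and endpoints of regular ones together.

\begin{defn}[Regular interval]
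A compact interval $I\subset[0,1]$ of length $|I|>0$ is $K$-regular if, for a.e.\ $t\in I$, we have $\mathbf v_t=j\varphi_t$ with $\|\varphi_t\|_{1,1}\le K$.
\end{defn}

By Proposition \ref{prop:potential}, \emph{every compact subinterval of $(0,1)$ is regular}. For a geodesic that is admissible in the sense of \citet[Assumption 3.14]{smg}, the whole interval $[0,1]$ is regular. Indeed, its potentials are bounded in $W^{2,\infty}$ on a fixed neighborhood of a compact set containing the supports, so they can be multiplied by a fixed cutoff. Its velocity equals $\mathbf v_t$ for a.e.\ $t$ by \eqref{eq:velocity}.

Let $I$ be $K$-regular with midpoint $\bar t$, and let $\Lambda$ be any geodesic lift. Write $\Lift_t,\Proj_t$ for the operators associated with $\lambda_t$. Put $\mathcal H=L^2(\Lambda;\R^{d+1})$. For $Z\in L^2(\lambda_t)$, let $(\iota_tZ)(\gamma)$ be the parallel transport of $Z(\gamma_t)$ along $\gamma$ to time $\bar t$.

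\begin{lemma}\label{lem:triv}
For every $t\in I$ there is $\varphi_t$ with $\|\varphi_t\|_{1,1}\le K$ such that $r_t>0$ and $\dot\gamma_t=r_t\,j\varphi_t(x_t)$ for $\Lambda$-a.e.\ $\gamma$. The map $\iota_t:L^2(\lambda_t)\to\mathcal H$ is unitary, and the subspace $\mathcal H_0=\iota_t\Lift_tL^2(\mu_t)$ does not depend on $t$. The operators $\Proj_t\iota_t^{-1}\iota_s\Lift_s$ do not depend on $\Lambda$.
\end{lemma}

The proof is in Appendix \ref{pf:triv}. We write $\tau_{s\to t}=\iota_t^{-1}\iota_s$ for pointwise transport along the particles. Following \citet{gigli}, a field $Z_t\in L^2(\lambda_t)$ is absolutely continuous if $t\mapsto\iota_tZ_t$ is, and its total derivative is $\mathbf D_tZ_t=\iota_t^{-1}\frac d{dt}\iota_tZ_t$. Let $Z_t\in T_{\lambda_t}$ and $u_t\in T_{\mu_t}$ be such that $Z_t$ and $\Lift_tu_t$ are absolutely continuous. Their covariant derivatives are
\[
\nabla_t^WZ_t=\Pi_{\lambda_t}\mathbf D_tZ_t,\qquad
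\nabla_t^{\HK}u_t=\Pi_{\mu_t}\mathbf D_t^{\HK}u_t,\quad\text{where }\ \mathbf D_t^{\HK}u_t=\Proj_t\mathbf D_t\Lift_tu_t.
\]
On smooth fields, $\nabla^{\HK}$ is the Levi-Civita derivative of \citet{clancy}, by \citet[Proposition 4.10]{smg}. By Lemma \ref{lem:triv} it does not depend on $\Lambda$, and $\mathbf D_t\Lift_tu_t=\Lift_t\mathbf D_t^{\HK}u_t$. Hence
\begin{equation}\label{eq:conn}
\|\nabla_t^W\Lift_tu_t-\Lift_t\nabla_t^{\HK}u_t\|\le\delta(\lambda_t)\,\|\mathbf D_t^{\HK}u_t\|.
\end{equation}
A tangent field is \emph{parallel} if its covariant derivative vanishes for a.e.\ $t$.

\begin{thm}[Existence and analyticity]\label{thm:exist}
Let $I$ be a regular interval, $\Lambda$ a geodesic lift and $s\in I$. Every element of $T_{\mu_s}$, and every element of $T_{\lambda_s}$, extends uniquely to a parallel field on $I$. The resulting maps
\[
\PT^{\HK}_{s\to t}:T_{\mu_s}\to T_{\mu_t},\qquad\PT^W_{s\to t}:T_{\lambda_s}\to T_{\lambda_t}
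\]
are surjective linear isometries, and
\[
t\mapsto\PT^W_{t\to s}\circ\,\Lift_t\circ\Pi_{\mu_t}\circ\Proj_t\circ\PT^W_{s\to t}
\]
is real analytic on $I$ in operator norm.
\end{thm}

The last map is the one assumed to be $C^2$ in \citet[Theorem 4.11]{smg}. The proof, in Appendix \ref{pf:exist}, adapts the idea of \citet{ag} of pulling potentials back along the flow. In particular HK parallel transport exists between any two interior times of any geodesic. The dimension count in Remark \ref{rmk:end} shows that the theorem cannot be extended to the endpoints in general.

\subsection{Approximation by Repeated Projection}
For a partition $t_0<\dots<t_N$ of $I$, Algorithm 3 of \citet{smg} computes
\[
\widehat\PT_N=A_N\circ\dots\circ A_1,\qquad A_k=\Pi_{\mu_{t_k}}\Proj_{t_k}\tau_{t_{k-1}\to t_k}\Lift_{t_{k-1}}.
\]

\begin{thm}[Sharp rate of the projection scheme]\label{thm:scheme}
Let $I=[s,t]$ be $K$-regular. For the uniform partition, in operator norm on $T_{\mu_s}$,
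\[
\|\widehat\PT_N-\PT^{\HK}_{s\to t}\|\le\frac{K^2|I|^2}{2N}.
\]
For each $u\in T_{\mu_s}$, either the scheme is exact on $u$ for all $N$, or $\liminf_NN\|\widehat\PT_Nu-\PT^{\HK}_{s\to t}u\|>0$. For an arbitrary HK geodesic and $0<s<t<1$, the partition that is uniform in $\log\frac\sigma{1-\sigma}$ gives
\[
\|\widehat\PT_N-\PT^{\HK}_{s\to t}\|\le\frac9{2N}\log^2\frac{t(1-s)}{s(1-t)}.
\]
\end{thm}

The last bound depends on neither the geodesic nor the dimension. The proof is in Appendix \ref{pf:scheme}.

\subsection{Approximation by Wasserstein Parallel Transport}
We now drop the intermediate HK projections and compare the two parallel transports directly. For a geodesic lift $\Lambda$ define, with operator norms on $T_{\mu_s}$,
\[
\varepsilon_1(\Lambda)=\sup_{s,t\in I}\big\|\PT^W_{s\to t}\Lift_s-\Lift_t\PT^{\HK}_{s\to t}\big\|,\qquad
\varepsilon_2(\Lambda)=\sup_{s,t\in I}\big\|\Pi_{\mu_t}\Proj_t\PT^W_{s\to t}\Lift_s-\PT^{\HK}_{s\to t}\big\|.
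\]
The first error involves no HK projection, and the second involves a single one at the end. The lower bounds use the following local condition.

\begin{defn}[Smooth motion]\label{def:smooth}
The geodesic moves mass smoothly somewhere in $I$ if there are an open interval $I'\subset I$ and an open ball $B$ such that, on $I'\times B$, we have $\mu_t=\rho_t\,dx$ and $\mathbf v_t=j\varphi_t$, where $\rho$ and $\varphi$ are smooth in $(t,x)$, $\rho>0$ and $\nabla\varphi\ne0$.
\end{defn}

\begin{thm}[Sharp equivalence of parallel transports]\label{thm:main}
Let $(\mu_t)$ be any HK geodesic, and let $I$ be a $K$-regular interval with midpoint $\bar t$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $\Lambda^L$ be the geodesic lift with $\lambda_{\bar t}=\lambda^L[\mu_{\bar t}]$, and let $C=\pi(e^{K|I|}-1)$. Then $\delta(\lambda_t)\le\pi e^{K|I|}/L$ for all $t\in I$, and
\[
\varepsilon_1(\Lambda^L)\le\frac CL,\qquad\varepsilon_2(\Lambda^L)\le\frac{C^2}{2L^2}.
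\]
\item Suppose that the geodesic moves mass smoothly somewhere in $I$. Then $\varepsilon_1(\Lambda)>0$ and $\varepsilon_2(\Lambda)>0$ for every geodesic lift $\Lambda$. Moreover there is $c>0$, depending only on the geodesic and $I$, such that
\[
\varepsilon_1(\Lambda)\ge\frac c{1+L},\qquad\varepsilon_2(\Lambda)\ge\frac{c^2}{2(1+L)^2}
\]
whenever $\lambda_t$ has width at most $L$ for some $t\in I$.
\end{enumerate}
\end{thm}

The two parts are proved in Appendices \ref{pf:upper} and \ref{pf:lower}. Together with \eqref{eq:conn}, part (a) also shows that the covariant derivatives agree up to $O(L^{-1})$ along $\Lambda^L$.

\begin{rmk}[Pure reaction]
Some motion is necessary in \textup{(b)}. If $\nabla\varphi_t=0$ $\mu_t$-a.e.\ for all $t$, then $\tau_{t+h\to t}\Lift_{t+h}j\psi=\Lift_tj((1+2h\varphi_t)\psi)$ for small $h$. Pointwise transport then preserves the lifted HK tangent spaces, and $\varepsilon_1(\Lambda)=0$ for every $\Lambda$.
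\end{rmk}

\section{Conclusion}

At the level of tangent spaces, the equivalence between HK geometry and Wasserstein geometry on the cone needs no regularity assumption. At the level of connections it holds asymptotically, with an error inversely proportional to $\log(r_{\max}/r_{\min})$, and in general no finite lift achieves it exactly. We have not optimized the dependence of $C$ on $K$ in Theorem \ref{thm:main}(a). We also do not know how far the local smoothness in Theorem \ref{thm:main}(b) can be relaxed, although the corresponding question for the projections is settled by Theorem \ref{thm:defect}(b).

\appendix

\section{Notation}\label{sec:notation}

\begin{center}\small
\begin{tabular}{ll}
\toprule
\textbf{Symbol}&\textbf{Definition}\\
\midrule
$\Cone$, $\Cone^\circ$, $\apex$, $y$&Cone, its smooth part, its apex, and $y=\log r$.\\
$j\psi$, $H_\psi$&The field $(\nabla\psi,2\psi)$ and the cone Hessian of $r^2\psi$.\\
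$X$, $Q$, $R$&Displacement, radial factor and rotation in \eqref{eq:XQR}.\\
$\Lambda$, $\lambda_t$, $\mathbf v_t$&Geodesic lift, its marginals, and the HK velocity.\\
$\Lift$, $\Proj$, $\delta(\lambda)$&Lifting operator, its adjoint, and the defect.\\
$\mathcal H$, $\mathcal H_0$, $\iota_t$, $\tau_{s\to t}$&Fixed Hilbert space, its lifted subspace, and pointwise transports.\\
$E$, $P_t$, $\Pi_t$&Orthogonal projections of $\mathcal H$ onto $\mathcal H_0$, $\iota_t\Lift_tT_{\mu_t}$ and $\iota_tT_{\lambda_t}$.\\
$\Nor_t$&The projection $E-P_t$ onto lifted HK normal fields.\\
\bottomrule
\end{tabular}
\end{center}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:potential}}\label{pf:potential}
Let $\Lambda$ be a geodesic lift, which exists by Theorem \ref{thm:LMS}. Let $\Sigma$ be its support with the constant curve $\apex$ removed, and put $c(\gamma)=[\gamma_0,\gamma_1]$. The next lemma is a form of the optimality conditions of \citet{lms18}.

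\begin{lemma}\label{lem:mono}
For all $\gamma,\gamma'\in\Sigma$ and $\alpha,\beta\ge0$,
\begin{equation}\label{eq:mono}
2\alpha\beta[\gamma_0,\gamma_1']\le\alpha^2c(\gamma)+\beta^2c(\gamma').
\end{equation}
\end{lemma}
\begin{proof}
Let $A,B$ be bounded neighborhoods of $\gamma,\gamma'$, and let $\Lambda_A,\Lambda_B$ be the restrictions of $\Lambda$ to them, normalized to mass one. For small $\epsilon\ge0$ put $\xi=(1-\epsilon\alpha^2\mathbf 1_A/\Lambda(A))^{1/2}$ and $\zeta=(1-\epsilon\beta^2\mathbf 1_B/\Lambda(B))^{1/2}$. The marginals of
\[
\nu_\epsilon=(\xi e_0,\zeta e_1)_\#\Lambda+\epsilon\,(\alpha e_0)_\#\Lambda_A\otimes(\beta e_1)_\#\Lambda_B
\]
lift $\mu_0$ and $\mu_1$. Its cost is $\mu_0(\R^d)+\mu_1(\R^d)-2\int[z,z']\,d\nu_\epsilon$, which is minimal at $\epsilon=0$. Differentiating there gives
\[
2\alpha\beta\iint[\omega_0,\omega_1']\,d\Lambda_A(\omega)\,d\Lambda_B(\omega')\le\alpha^2\int c\,d\Lambda_A+\beta^2\int c\,d\Lambda_B.
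\]
Now shrink $A$ and $B$ and use the continuity of $[\cdot,\cdot]$.
\end{proof}

Taking $\beta=0$ shows that $c\ge0$ on $\Sigma$. So each $\gamma\in\Sigma$ has an endpoint at $\apex$ or satisfies $|x_0-x_1|\le\pi/2$. Also $r_t^2=(1-t)^2r_0^2+t^2r_1^2+2t(1-t)c(\gamma)>0$ for $0<t<1$.

\medskip\noindent\textbf{Two barriers.} Fix $t\in(0,1)$ and put $k=1/(t(1-t))$. Define
\[
\Phi^+_{\gamma,\alpha}(z)=\frac{\alpha^2}2\big(c(\gamma)-r_0^2\big)+\frac{d_\Cone(\alpha\gamma_0,z)^2}{2t},\qquad
\Phi^-_{\gamma,\beta}(z)=\frac{\beta^2}2\big(r_1^2-c(\gamma)\big)-\frac{d_\Cone(z,\beta\gamma_1)^2}{2(1-t)}.
\]
The inequality $d_\Cone(z_0,z)^2/t+d_\Cone(z,z_1)^2/(1-t)\ge d_\Cone(z_0,z_1)^2$ and \eqref{eq:mono} give $\Phi^-_{\gamma',\beta}\le\Phi^+_{\gamma,\alpha}$ for all $\gamma,\gamma'\in\Sigma$. Equality holds at $z=\gamma_t$ when $\gamma'=\gamma$ and $\alpha=\beta=1$.

Let $\Gamma(x)=\cos^2(|x|\wedge\frac\pi2)$. Optimizing the quadratics in $\alpha,\beta\ge0$ gives $\inf_{\gamma,\alpha}\Phi^+_{\gamma,\alpha}=r^2\varphi^+(x)$ and $\sup_{\gamma,\beta}\Phi^-_{\gamma,\beta}=r^2\varphi^-(x)$, where
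\[
\varphi^+(x)=\frac1{2t}\inf_{\gamma\in\Sigma}\Big(1-\frac{r_0^2\,\Gamma(x-x_0)}{tc(\gamma)+(1-t)r_0^2}\Big),\qquad
\varphi^-(x)=\frac1{2(1-t)}\sup_{\gamma\in\Sigma}\Big(\frac{r_1^2\,\Gamma(x-x_1)}{(1-t)c(\gamma)+tr_1^2}-1\Big).
\]
A fraction is read as $0$ when its radius vanishes. Thus $-\frac1{2(1-t)}\le\varphi^-\le\varphi^+\le\frac1{2t}$. The function $\Gamma$ is $C^{1,1}$, and for $|x|<\pi/2$ its Hessian has eigenvalues $-2\cos2|x|$ and $-\sin(2|x|)/|x|$. Hence $\nabla^2\Gamma\ge-2$. It follows that $\varphi^+-\frac k2|x|^2$ is concave and $\varphi^-+\frac k2|x|^2$ is convex.

\medskip\noindent\textbf{Inserting a potential.} We use the convex-envelope proof of Ilmanen's lemma \citep[see][]{fz}. The function $F=\varphi^++\frac k2|x|^2$ satisfies $F(x+h)+F(x-h)-2F(x)\le2k|h|^2$. Its convex envelope $\widehat F$ lies above $\varphi^-+\frac k2|x|^2$. It satisfies the same second-difference bound, as one sees by translating all points of a convex combination by $\pm h$.

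Therefore $\varphi_t=\widehat F-\frac k2|x|^2$ lies between $\varphi^-$ and $\varphi^+$, and its second differences are at most $k|h|^2$ in absolute value. So $\varphi_t\in C^{1,1}$ with $\operatorname{Lip}(\nabla\varphi_t)\le k$, and $2|\varphi_t|\le k$. The values of $\varphi_t$ at $x\pm\nabla\varphi_t(x)/k$ differ by at least $|\nabla\varphi_t(x)|^2/k$ and by at most $k/2$. Hence $|\nabla\varphi_t|\le k$ and $\|\varphi_t\|_{1,1}\le3k$.

\medskip\noindent\textbf{Identifying the velocity.} For $\gamma\in\Sigma$, the function $\Phi^+_{\gamma,1}$ touches $r^2\varphi_t$ from above at $\gamma_t$. It is smooth near $\gamma_t$ and has gradient $\dot\gamma_t$ there. Hence
\begin{equation}\label{eq:char}
\dot\gamma_t=r_t\,j\varphi_t(x_t)\qquad\text{for all }\gamma\in\Sigma.
\end{equation}
We may differentiate $\int\psi\,d\mu_t=\int r_t^2\psi(x_t)\,d\Lambda$ under the integral, because the derivative of the integrand is bounded by a multiple of $(r_0+r_1)^2$. This gives \eqref{eq:velocity} with $\mathbf v_t=j\varphi_t$, which lies in $T_{\mu_t}$ by \eqref{eq:Cb1}. Equation \eqref{eq:velocity} determines an element of $T_{\mu_t}$ uniquely. So $\mathbf v_t$ does not depend on $\Lambda$, up to $\mu_t$-null sets. These sets are also $(x_t)_\#\Lambda$-null, because $r_t>0$. \qed

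\subsection{Proof of Theorem \ref{thm:lift}}\label{pf:lift}
For measurability we use the following fact. If a measure on a product of Polish spaces is concentrated on an analytic set that is a graph, then by inner regularity it is concentrated on a $\sigma$-compact graph, which is the graph of a Borel function.

(a) Geodesics in $\Cone^\circ$ are determined by a position and a velocity. By Proposition \ref{prop:potential}, every geodesic lift thus satisfies $\gamma=r_t\gamma^{t,x_t}$ almost everywhere, and so has the stated form with $\lambda=\lambda_t$. Conversely, let $\Lambda$ have the stated form. For every Borel function $\Theta\ge0$ with $\Theta(\alpha\gamma)=\alpha^2\Theta(\gamma)$,
\begin{equation}\label{eq:homog}
\int\Theta\,d\Lambda=\int\Theta(\gamma^{t,x})\,d\mu_t(x),
\end{equation}
which does not depend on $\lambda$. The conditions defining a geodesic lift involve only such integrals, namely those of $r_s^2\psi(x_s)$ and $d_\Cone(\gamma_0,\gamma_1)^2$. They hold for one $\lambda$ by Theorem \ref{thm:LMS}, hence for all. The continuity equation follows by differentiating $\int\Psi(\gamma_s)\,d\Lambda$ for $\Psi\in C_c^\infty(\Cone^\circ)$.

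(b) Take a geodesic lift $\Lambda^*$, with $\Sigma$ and $c$ as above. Define
\[
\vartheta(\gamma)=\begin{cases}\sqrt{c(\gamma)}&\text{if }c(\gamma)>0,\\ r_0&\text{if }c(\gamma)=0<r_0,\\ r_1&\text{if }r_0=0.\end{cases}
\]
This function is positive on $\Sigma$, is $1$-homogeneous, and satisfies $\vartheta^2\le r_0^2+r_1^2$. The measure $\Lambda=(\gamma\mapsto\gamma/\vartheta(\gamma))_\#(\vartheta^2\Lambda^*)$ is finite and has the same $2$-homogeneous integrals as $\Lambda^*$, so it is a geodesic lift. It is concentrated on $\Sigma_1=\{\gamma/\vartheta(\gamma):\gamma\in\Sigma\}$. On this set $\vartheta=1$ and $c\in\{0,1\}$, and \eqref{eq:mono} and \eqref{eq:char} still hold.

Let $\gamma,\gamma'\in\Sigma_1$. If $x_t=x_t'$ for some $t\in(0,1)$, then $\gamma'$ is a dilate of $\gamma$ by \eqref{eq:char}, and $\vartheta=1$ forces $\gamma=\gamma'$. So $\lambda_t$ is deterministic.

Suppose next that $x_0=x_0'$ and $r_0,r_0'>0$. Then $[\gamma_0,\gamma_1']=(r_0/r_0')c(\gamma')$, and \eqref{eq:mono} gives
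\[
(r_0/r_0')^2c(\gamma')^2\le c(\gamma)c(\gamma').
\]
If $c(\gamma')=1$, it follows that $c(\gamma)=1$ and $r_0\le r_0'$, so $r_0=r_0'$ by symmetry. The same holds if $c(\gamma)=1$. If both values are $0$, then $r_0=r_0'=1$. So $\lambda_0$ is deterministic.

The same argument applies at $t=1$ once we exclude the curves with $c=0$ and $r_0r_1>0$. These are exactly the curves that travel a distance $\pi/2$. The assertions about $\Lift$ and $\Proj$ were verified in Section \ref{sec:setup} for all deterministic lifts. \qed

\subsection{Proof of Theorem \ref{thm:defect}}\label{pf:defect}

\noindent\textbf{Upper bounds.} Let $q$ be as in \eqref{eq:wide}. Let $p$ be a probability density on $[0,L]$ that is positive on $(0,L)$, and let $\lambda=\mu(dx)e^{-2y}p(y)\,dy$. Take $Z=\nabla_\Cone(r^2f)$ with $f\in C_c^\infty(\R^{d+1})$. Such fields are dense in $T_\lambda$. Writing $A=\nabla_xf$ and $B=2f+\partial_yf$, we have
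\[
\Proj Z=\Big(\int Ap\,dy,\int Bp\,dy\Big),\qquad\|Z\|^2=\iint(|A|^2+B^2)\,p\,dy\,d\mu.
\]
Put $\psi(x)=\frac12\int Bq\,dy=\int f\,(q-\frac12q')\,dy$, which belongs to $C_c^\infty(\R^d)$. Then
\[
\Proj Z-j\psi=\Big(\int A\,(p-q+\tfrac12q')\,dy,\ \int B\,(p-q)\,dy\Big).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:dual},
\begin{equation}\label{eq:chi}
\delta(\lambda)^2\le\max\Big\{\int_0^L\frac{(p-q+q'/2)^2}p\,dy,\ \int_0^L\frac{(p-q)^2}p\,dy\Big\}.
\end{equation}
Let $\kappa(y)=\cot(\pi y/L)$. Then $q'=\frac{2\pi}Lq\kappa$ and $\int q\kappa^2=1$. The choice $p=q$ proves (a).

For the upper bound in (c), let $\kappa_L$ be $\kappa$ truncated to $[-\sqrt L,\sqrt L]$, and take $p=q\,(1-\frac\pi{2L}\kappa_L)$. This has integral one, because $\kappa_L$ is odd about $L/2$. As $L\to\infty$ we have $p/q\to1$ uniformly, and $\int q(\kappa-\kappa_L)^2\to0$ by dominated convergence in the variable $y/L$. Since
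\[
p-q=-\frac\pi{2L}q\kappa_L,\qquad p-q+\frac{q'}2=\frac\pi{2L}q\,(2\kappa-\kappa_L),
\]
both integrals in \eqref{eq:chi} equal $(1+o(1))(\pi/2L)^2$. They do not involve $\mu$.

\medskip\noindent\textbf{Proof of (b).} The case $T_\mu=L^2(\mu)$ follows from \eqref{eq:dual}, so assume $T_\mu\ne L^2(\mu)$. For $\psi\in C_c^\infty(\R^d)$, the bounded operator
\[
B_\psi(a,b)=(\psi a+\tfrac12b\nabla\psi,\ \psi b)
\]
satisfies $B_\psi j\phi=j(\psi\phi)$ and therefore preserves $T_\mu$. We claim that $(\nabla\psi,0)\notin T_\mu$ for some $\psi\in C_c^\infty$. Otherwise $T_\mu$ would contain all the fields $(0,2\psi)=j\psi-(\nabla\psi,0)$ and $(\phi\nabla\psi,0)=B_\phi(\nabla\psi,0)$, whose span is dense in $L^2(\mu)$. Fix such a $\psi$.

Let $\lambda$ be any lift and $g\in C_b^1(\R)$. Put $M_0=\mathbb E[g(y)\mid x]$ and $M_1=\mathbb E[g'(y)\mid x]$. By \eqref{eq:grad},
\begin{align*}
w&\triangleq\Proj\nabla_\Cone(r^2g)=(0,\ 2M_0+M_1),\\
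w_\psi&\triangleq\Proj\nabla_\Cone(r^2g\psi)=(M_0\nabla\psi,\ (2M_0+M_1)\psi).
\end{align*}
By \eqref{eq:Cb1} and \eqref{eq:dual}, both fields are within $C\delta(\lambda)\|g\|_{C^1}$ of $T_\mu$, where $C$ depends only on $\mu$ and $\psi$. The function $M_0$ cancels in the difference $B_\psi w-w_\psi=(\frac12M_1\nabla\psi,0)$. After enlarging $C$ we obtain
\begin{equation}\label{eq:M1}
\dist\big((M_1\nabla\psi,0),T_\mu\big)\le C\,\delta(\lambda)\,\|g\|_{C^1}.
\end{equation}
If $\lambda$ has width at most $L$, choose $g$ with $g'=1$ on the range of $y$ and $\|g\|_{C^1}\le L+2$. Then $M_1=1$, and \eqref{eq:M1} gives the lower bound. If $\lambda$ is arbitrary and $\delta(\lambda)=0$, choose $g_n\in C_b^1$ with $g_n'\to1$ pointwise and boundedly. Then \eqref{eq:M1} gives $(\nabla\psi,0)\in T_\mu$ in the limit, a contradiction.

\medskip\noindent\textbf{Lower bound in (c).} We complexify all spaces, which does not change operator norms. Let $\mu$ be the Gaussian $N(0,\sigma^2\mathrm{Id})$. Fix a unit vector $\xi$ and let $n=2^{-1/2}e^{2i\xi\cdot x}(-i\xi,1)$, so that $\|n\|=1$. For a test function $\psi$, Gaussian integration by parts gives
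\[
|\langle j\psi,n\rangle|=\frac1{\sqrt2}\Big|\int\partial_\xi\big(\psi e^{-2i\xi\cdot x}\big)\,d\mu\Big|\le\frac{\|j\psi\|}\sigma.
\]
Thus $\|\Pi_\mu n\|\le1/\sigma$, and $\|\Pi_\lambda\Lift n\|\le\delta(\lambda)+1/\sigma$ for every lift $\lambda$.

Suppose that $\lambda|_{\Cone^\circ}$ is concentrated on $|y-y_0|\le L/2$. Fix $\theta\in(0,\pi)$, put $\omega=\theta/L$, and let $g\in C_b^1$ equal $\tan(\omega(y-y_0))$ on that interval. There $g'=\omega(1+g^2)\le\omega\sec^2(\theta/2)$. The field
\[
Z=\nabla_\Cone(r^2g\,e^{2i\xi\cdot x})=re^{2i\xi\cdot x}(2ig\xi,\ 2g+g')
\]
lies in $T_\lambda$. Let $\mathbb E$ denote the integral against the probability measure $r^2\lambda$, and put $m=1+\mathbb Eg^2$. Then
\[
\langle Z,\Lift n\rangle=\frac{\mathbb Eg'}{\sqrt2}=\frac{\omega m}{\sqrt2},\qquad
\|Z\|\le\sqrt{8\,\mathbb Eg^2}+\omega\sec^2(\theta/2)\le m\big(\sqrt2+\omega\sec^2(\theta/2)\big).
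\]
Since $|\langle Z,\Lift n\rangle|\le\|Z\|\,\|\Pi_\lambda\Lift n\|$, we conclude that
\[
\delta_L(\mu)+\frac1\sigma\ge\frac\omega{2+\sqrt2\,\omega\sec^2(\theta/2)}.
\]
Letting $\sigma\to\infty$, then $L\to\infty$, and then $\theta\to\pi$ gives $\liminf_LL\sup_\mu\delta_L(\mu)\ge\pi/2$. \qed

\subsection{Proof of Lemma \ref{lem:triv}}\label{pf:triv}
Choose $t_n\to t$ in $I\cap(0,1)$ with $\mathbf v_{t_n}=j\varphi_{t_n}$ and $\|\varphi_{t_n}\|_{1,1}\le K$. A subsequence converges in $C^1_{\mathrm{loc}}$ to some $\varphi_t$ with $\|\varphi_t\|_{1,1}\le K$. Almost every $\gamma$ satisfies $\dot\gamma_{t_n}=r_{t_n}j\varphi_{t_n}(x_{t_n})$ for all $n$. Its constant speed is therefore at most $Kr_t$, so $r_t=0$ would force $\gamma\equiv\apex$. Hence $r_t>0$, and we can pass to the limit in the identity.

It follows that $\gamma/r_t$ is almost everywhere a Borel function of $x_t$. In particular $\gamma$ is a function of $\gamma_t$, so the isometry $\iota_t$ is onto. The matrices of parallel transport along $\gamma$ are unchanged when $\gamma$ is dilated. Therefore $\iota_t\Lift_tL^2(\mu_t)$ is exactly the set of elements of $\mathcal H$ that have a $1$-homogeneous representative, and this set does not depend on $t$. Finally, $\Proj_t\tau_{s\to t}\Lift_su$ is obtained at $x_t$ by transporting $(r_s/r_t)u(x_s)$ along $\gamma$. This depends only on $\gamma$ up to dilation, so by Theorem \ref{thm:lift}(a) it is the same for every $\Lambda$. \qed

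\subsection{Proof of Theorem \ref{thm:exist}}\label{pf:exist}
From now on we identify $Z\in L^2(\lambda_t)$ with $\iota_tZ\in\mathcal H$, and $u\in L^2(\mu_t)$ with $\iota_t\Lift_tu\in\mathcal H_0$. Total derivatives become ordinary derivatives in $\mathcal H$. Let $E$, $P_t$ and $\Pi_t$ be the orthogonal projections of $\mathcal H$ onto $\mathcal H_0$, $T_{\mu_t}$ and $T_{\lambda_t}$. Put $\Nor_t=E-P_t$, so that $\delta(\lambda_t)=\|\Pi_t\Nor_t\|$.

\begin{lemma}\label{lem:proj}
The maps $t\mapsto P_t$ and $t\mapsto\Pi_t$ are real analytic on $I$ in operator norm. For each $t\in I$ there is a self-adjoint operator $H_t$ on $\mathcal H$, commuting with $E$ and of norm at most $K$, such that
\begin{equation}\label{eq:Pdot}
\dot P_t=-(1-P_t)H_tP_t-P_tH_t(1-P_t),\qquad\dot\Pi_t=-(1-\Pi_t)H_t\Pi_t-\Pi_tH_t(1-\Pi_t).
\end{equation}
In particular $\|\dot P_t\|\le K$.
\end{lemma}
\begin{proof}
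Fix $t$ and let $\varphi=\varphi_t$ be given by Lemma \ref{lem:triv}. Since $\mu_t$ may be singular, $\nabla^2\varphi$ need not exist $\mu_t$-a.e. However, the Hessians of the mollifications of $\varphi$ are uniformly bounded. By weak compactness and Mazur's lemma, suitable convex combinations $\varphi^n$ of mollifications satisfy $\|\varphi^n\|_{1,1}\le K$, $j\varphi^n\to j\varphi$ uniformly, and $\nabla^2\varphi^n\to G$ $\mu_t$-a.e.\ for some symmetric matrix field $G$. Let $H_t$ be multiplication by $\lim_nH_{\varphi^n}(x)$ on $L^2(\lambda_t)$. This operator is self-adjoint, has norm at most $K$ and preserves $\mathcal H_0$, so it commutes with $E$.

For small $h$ with $t+h\in I$, let $X_n,Q_n,R_n$ be the functions \eqref{eq:XQR} evaluated at $h\,j\varphi^n(x)$. Put $F^n(x,r)=(x+X_n,rQ_n)$. In the orthonormal frames,
\[
J^n_h\triangleq R_n^{-1}\,dF^n=R_n^{-1}\begin{pmatrix}Q_n(\mathrm{Id}+\nabla X_n)&0\\ \nabla Q_n^\top&Q_n\end{pmatrix}=\mathcal J(h\,j\varphi^n,h\nabla^2\varphi^n),
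\]
where $\mathcal J$ is a fixed matrix function that is real analytic near $0$, with $\mathcal J(0)=\mathrm{Id}$. The coefficient of $h$ is
\[
\begin{pmatrix}0&\nabla\varphi^n\\-(\nabla\varphi^n)^\top&0\end{pmatrix}+\begin{pmatrix}\nabla^2\varphi^n+2\varphi^n\mathrm{Id}&0\\2(\nabla\varphi^n)^\top&2\varphi^n\end{pmatrix}=H_{\varphi^n}.
\]
Let $J_h$ be multiplication by $\mathcal J(h\,j\varphi,hG)$. It is given by a norm-convergent power series $J_h=1+hH_t+O(h^2)$, with radius and constants depending only on $K$ and $d$.

Let $\Psi=r^2f$ with $f\in C_b^1(\R^{d+1})$. Then $\Psi\circ F^n=r^2f^n$, where $f^n=Q_n^2f(x+X_n,y+\log Q_n)$ is in $C_b^1$ and is independent of $y$ if $f$ is. Since $F^n(\gamma_t)\to\gamma_{t+h}$, the chain rule and dominated convergence give
\[
\nabla_\Cone(\Psi\circ F^n)=(J_h^n)^\top R_n^{-1}(\nabla_\Cone\Psi)\circ F^n\longrightarrow J_h^*\,\tau_{t+h\to t}\nabla_\Cone\Psi\quad\text{in }L^2(\lambda_t).
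\]
Let $V_s$ denote either the family $T_{\mu_s}$ or the family $T_{\lambda_s}$. By \eqref{eq:Cb1} we have shown that $J_h^*V_{t+h}\subset V_t$. Exchanging the two times gives an operator $\widetilde J=1+O(h)$ with $\widetilde J^*V_t\subset V_{t+h}$. For small $h$, the product $J_h^*\widetilde J^*$ maps $V_t$ into itself and differs from the identity by less than $1$ in norm, so it maps $V_t$ onto itself. Hence $V_{t+h}=A_hV_t$ with $A_h=(J_h^*)^{-1}=1-hH_t+O(h^2)$.

If $P$ is the projection onto $V_t$, the projection onto $A_hV_t$ is
\[
A_hP\,(PA_h^*A_hP+1-P)^{-1}PA_h^*.
\]
This is analytic in $h$, and its derivative at $0$ is $-H_tP-PH_t+2PH_tP$, which is \eqref{eq:Pdot}. Finally $\dot P_t$ is off-diagonal with respect to $P_t$, so its norm is $\|(1-P_t)H_tP_t\|\le K$.
\end{proof}

The rest is the classical argument of \citet{kato}. Let $U_t$ solve $\dot U_t=(\dot P_tP_t-P_t\dot P_t)U_t$ with $U_s=1$. The generator is skew-adjoint and analytic, so $U_t$ is unitary and analytic. Using $P\dot PP=0$ and $\dot P=\dot PP+P\dot P$, one checks that $U_t^*P_tU_t$ is constant. Thus $U_t$ maps $T_{\mu_s}$ onto $T_{\mu_t}$. For $u_s\in T_{\mu_s}$, the field $u_t=U_tu_s$ satisfies $\dot u_t=\dot P_tu_t$ and hence $P_t\dot u_t=0$, so it is parallel.

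Conversely, if $u_t$ is parallel, differentiating $u_t=P_tu_t$ gives
\begin{equation}\label{eq:ode}
\dot u_t=\dot P_tu_t=-\Nor_tH_tu_t.
\end{equation}
This linear equation has a unique solution. The same argument applies to $\Pi_t$. The last map in the theorem is a product of analytic operator-valued functions. \qed

\subsection{Proof of Theorem \ref{thm:scheme}}\label{pf:scheme}
In $\mathcal H$ the scheme reads $\hat u_k=P_{t_k}\hat u_{k-1}$. Let $u_\sigma$ be the parallel field with $u_s=\hat u_0=u$. Since $P_\sigma\dot u_\sigma=0$,
\[
u_{t_k}-P_{t_k}u_{t_{k-1}}=\int_{t_{k-1}}^{t_k}(P_{t_k}-P_\sigma)\dot P_\sigma u_\sigma\,d\sigma.
\]
The projections are contractions, so these one-step errors add up to at most
\[
\|\hat u_N-u_t\|\le\frac{\|u\|}2\sum_{k=1}^N\Big(\int_{t_{k-1}}^{t_k}\|\dot P_\sigma\|\,d\sigma\Big)^2.
\]
The bound $\|\dot P_\sigma\|\le K$ gives the first estimate. Applying Proposition \ref{prop:potential} and Lemma \ref{lem:proj} on intervals shrinking to $\sigma$ gives $\|\dot P_\sigma\|\le3/(\sigma(1-\sigma))$, and hence the last estimate.

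For the uniform partition with step $h=|I|/N$, the Pythagorean theorem gives
\[
\|u\|^2-\|\hat u_N\|^2=\sum_{k=1}^N\|(P_{t_k}-P_{t_{k-1}})\hat u_{k-1}\|^2=h\int_I\|\dot u_\sigma\|^2\,d\sigma+O(h^2).
\]
Here we used $\hat u_k=u_{t_k}+O(h)$ and the smoothness of $P_\sigma$. The left side is at most $2\|u\|\,\|\hat u_N-u_t\|$. If the integral is positive, this is the lower bound. If it vanishes, $u_\sigma$ is constant in $\mathcal H$ and the scheme is exact. \qed

\subsection{Proof of Theorem \ref{thm:main}(a)}\label{pf:upper}
The lift $\Lambda^L$ exists by Theorem \ref{thm:lift}(a). We first propagate the defect, using that the same $H_t$ appears in both equations of \eqref{eq:Pdot}. Since $H$ commutes with $E$, these equations read
\[
\dot\Pi=-H\Pi-\Pi H+2\Pi H\Pi,\qquad\dot\Nor=H\Nor+\Nor H-2\Nor H\Nor.
\]
For $D=\Pi\Nor$ the terms $\Pi H\Nor$ cancel, leaving
\[
\dot D=(2\Pi-1)HD+DH(1-2\Nor).
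\]
The operators $2\Pi-1$ and $1-2\Nor$ are unitary, so $\|\dot D\|\le2K\|D\|$. Gr\"onwall's inequality and Theorem \ref{thm:defect}(a) give
\[
\delta(\lambda_t)\le\frac\pi Le^{2K|t-\bar t|},\qquad K\int_I\delta(\lambda_t)\,dt\le\frac CL.
\]

Let $s<t$, the other case being symmetric, and put $\eta(t)=K\int_s^t\delta(\lambda_\sigma)\,d\sigma\le C/L$. Let $v_\sigma$ be HK-parallel and let $Z_\sigma$ be Wasserstein-parallel. Then $\dot Z_\sigma\perp T_{\lambda_\sigma}\ni v_\sigma$, so \eqref{eq:ode} gives
\begin{equation}\label{eq:pair}
\Big|\frac d{d\sigma}\langle v_\sigma,Z_\sigma\rangle\Big|=|\langle H_\sigma v_\sigma,\Nor_\sigma Z_\sigma\rangle|\le K\|v_\sigma\|\,\|\Nor_\sigma Z_\sigma\|.
\end{equation}
Note also that $\|\Nor_\sigma Y\|\le\delta(\lambda_\sigma)\|Y\|$ for all $Y\in T_{\lambda_\sigma}$.

Let $u_\sigma$ and $\tilde u_\sigma$ be the HK and Wasserstein transports of the same unit vector $u_s\in T_{\mu_s}$. The product $\langle\tilde u_\sigma,Z_\sigma\rangle$ is constant, so \eqref{eq:pair} with $v=u$ gives $|\langle u_t-\tilde u_t,Z_t\rangle|\le\eta(t)\|Z_t\|$. As $Z_t\in T_{\lambda_t}$ is arbitrary, $\|u_t-\tilde u_t\|\le\eta(t)$. This is the bound on $\varepsilon_1$.

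It follows that $\|\Nor_\sigma\tilde u_\sigma\|=\|\Nor_\sigma(\tilde u_\sigma-u_\sigma)\|\le\delta(\lambda_\sigma)\eta(\sigma)$. Now apply \eqref{eq:pair} with $Z=\tilde u$ and an arbitrary HK-parallel unit field $v$. Since $\langle v_\sigma,u_\sigma\rangle$ is constant,
\[
|\langle v_t,\tilde u_t-u_t\rangle|\le\int_s^t\eta'\eta\,d\sigma=\frac{\eta(t)^2}2.
\]
Thus $\|P_t\tilde u_t-u_t\|\le\eta(t)^2/2$, which is the bound on $\varepsilon_2$. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}\label{pf:lower}
For any geodesic lift, with $u$ and $\tilde u$ as above,
\[
\tfrac12\|u_t-\tilde u_t\|^2=1-\langle\tilde u_t,u_t\rangle=\langle u_t-P_t\tilde u_t,u_t\rangle.
\]
Hence $\varepsilon_2\ge\varepsilon_1^2/2$, and it suffices to treat $\varepsilon_1$. We will write a radial field as a combination of normal parts of total derivatives, and then test these against functions that increase in $y$.

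Let $I'\times B$, $\rho$ and $\varphi$ be as in Definition \ref{def:smooth}. For $\psi\in C_c^\infty(B)$ consider the tangent field $u_t=j\psi$. For small $h$,
\begin{equation}\label{eq:pull}
(\tau_{t+h\to t}\Lift_{t+h}u_{t+h})(x,r)=r\,Q(p)R(p)^{-1}u_{t+h}(x+X(p)),\qquad p=h\,j\varphi_t(x).
\end{equation}
So $u_t$ is a smooth curve in $\mathcal H$. Since $\Lift_tu_t=\nabla_\Cone(r^2\psi)$, we have $\mathbf D_t^{\HK}u_t=H_\psi j\varphi_t$. Its normal part
\[
n_t^\psi=(1-\Pi_{\mu_t})H_\psi j\varphi_t
\]
is the smooth curve $\Nor_t\dot u_t$ in $\mathcal H$. As a field on $\R^d$, it does not depend on $\Lambda$. Writing $n_t^\psi=(a,b)$, orthogonality to $T_{\mu_t}$ gives
\begin{equation}\label{eq:div}
\nabla\cdot(\rho_ta)=2\rho_tb\quad\text{in }B.
\end{equation}

\medskip\noindent\textbf{Step 1: $n^\psi$ is smooth on $I'\times B$.} Since $\rho_t>0$, the field $\Pi_{\mu_t}H_\psi j\varphi_t$ equals $j\phi_t$ on $B$ for some $\phi_t\in H^1_{\mathrm{loc}}(B)$. By \eqref{eq:div}, $-\nabla\cdot(\rho_t\nabla\phi_t)+4\rho_t\phi_t$ is a smooth function of $(t,x)$.

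Fix $t\in I'$ and a ball $B'\Subset B$. For small $h$, the maps $x\mapsto x+X(h\,j\varphi_t(x))$ form a smooth family of diffeomorphisms from $B'$ into $B$. Let $\tilde\phi_h$ be the composition of $\phi_{t+h}$ with this map. Formula \eqref{eq:pull} holds for any field in place of $u$. Applied to the smooth curve $P_t\dot u_t$, it shows that $h\mapsto\tilde\phi_h$ is smooth with values in $L^2(B')$.

Moreover $\tilde\phi_h$ solves a second-order elliptic equation whose coefficients and right side are smooth in $(h,x)$. Differentiate this equation $k$ times in $h$ and apply interior elliptic estimates. By induction on $k$, each $\partial_h^k\tilde\phi_h$ is bounded in every $H^m_{\mathrm{loc}}(B')$, uniformly for small $h$. So $\tilde\phi$, and hence $n^\psi$, is jointly smooth.

\medskip\noindent\textbf{Step 2: the fields $n^\psi$ generate the radial direction.} Consider the subspaces
\[
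\mathcal D(t,x)=\{n_t^\psi(x):\psi\in C_c^\infty(B)\}\subset\R^{d+1}.
\]
Choose a point of $I'\times B$ where their dimension is maximal. On an open neighborhood $O$ of it, finitely many fields $n^i=n^{\psi_i}$ form a smooth basis of $\mathcal D$. We claim that $(0,1)\in\mathcal D$ on $O$.

Fix $t$, a unit vector $\xi$ and $\zeta\in C_c^\infty(B)$. Let $\psi_k=\zeta e^{ik\xi\cdot x}/(ik)$, extending all maps complex linearly. Then $j\psi_k=\zeta e^{ik\xi\cdot x}(\xi,0)+O(1/k)$. The identity $H_\psi j\varphi+H_\varphi j\psi=j(j\varphi\cdot j\psi)$ shows that $n_t^{\psi}=-(1-\Pi_{\mu_t})H_{\varphi_t}j\psi$. With $G=\nabla^2\varphi_t$, formula \eqref{eq:hess} gives
\[
H_{\varphi_t}(\xi,0)=\alpha\,(\xi,0)+z_\xi,\qquad\alpha=\xi\cdot G\xi+2\varphi_t,\qquad z_\xi=\big(G\xi-(\xi\cdot G\xi)\xi,\ \nabla\varphi_t\cdot\xi\big).
\]
The field $\zeta\alpha e^{ik\xi\cdot x}(\xi,0)$ is within $O(1/k)$ of the tangent field $j(\alpha\psi_k)$. Write $\zeta z_\xi=(z',z'')$, so that $z'\perp\xi$. The field $e^{ik\xi\cdot x}(z',z'')$ is within $O(1/k)$ of the normal field \eqref{eq:normal} generated by
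\[
a=e^{ik\xi\cdot x}\Big(z'+\frac\xi{ik}\Big(2z''-\frac{\nabla\cdot(\rho_tz')}{\rho_t}\Big)\Big).
\]
Therefore $e^{-ik\xi\cdot x}n_t^{\psi_k}\to-\zeta z_\xi$ in $L^2(\mu_t)$. It follows that $z_\xi\in\mathcal D(t,x)$ for a.e.\ $x\in B$, and by continuity at every point of $O$. At a given point of $O$, choose $\xi$ to be an eigenvector of $G$ with $\nabla\varphi_t\cdot\xi\ne0$. This is possible because $G$ is symmetric and $\nabla\varphi_t\ne0$. Then $z_\xi$ is a nonzero multiple of $(0,1)$ at that point, which proves the claim.

\medskip\noindent\textbf{Step 3: an identity valid for all lifts.} Fix a nonzero $\chi\in C_c^\infty(O)$ with $\chi\ge0$. By Step 2 there are $f_i\in C_c^\infty(O)$ with $\sum_if_in^i=(0,\chi)$. Writing $n^i=(a_i,b_i)$, we get from \eqref{eq:div} that
\[
\sum_in^i\cdot jf_i=\frac1{\rho_t}\nabla\cdot\Big(\rho_t\sum_if_ia_i\Big)=0.
\]
None of these objects depends on $\Lambda$. Now let $\Lambda$ be any geodesic lift and $g\in C_b^\infty(\R)$, and put
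\[
Z_t^i=\nabla_\Cone\big(r^2g(y)f_i(t,x)\big)=r\big(g\,jf_i+(0,g'f_i)\big)\in T_{\lambda_t}.
\]
Then
\begin{equation}\label{eq:ident}
\sum_i\langle\Lift_tn_t^i,Z_t^i\rangle=\int\chi(t,x)\,g'(y)\,r^2\,d\lambda_t.
\end{equation}
The fields $Z^i_t$ vanish for $t$ near the ends of $I$. Along almost every particle $|\dot x_t|\le K$ and $|\dot y_t|\le K$ on $I$. Hence $Z_t^i$ and its total derivative are pointwise bounded by $C_1r\|g\|_{C^2}$, and
\begin{equation}\label{eq:Zbound}
\|Z_t^i\|+\|\dot Z_t^i\|\le C_2\|g\|_{C^2},
\end{equation}
with constants independent of $\Lambda$ and $g$.

\medskip\noindent\textbf{Step 4: comparison with the transport error.} Let $U_t=\PT^{\HK}_{\bar t\to t}$ and $W_t=\PT^W_{\bar t\to t}$. Fix $i$, write $u_t=j\psi_i=U_t\bar u_t$, and put $\Delta_t=(U_t-W_t)\bar u_t$. Then $\|\Delta_t\|\le\varepsilon_1\|u_t\|$. Since $P_t\dot u_t=U_t\dot{\bar u}_t$, we have $\|\dot{\bar u}_t\|\le\|\dot u_t\|$ and
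\[
\Pi_t\dot\Delta_t=\Pi_t\dot u_t-W_t\dot{\bar u}_t=\Pi_t\Nor_t\dot u_t+(U_t-W_t)\dot{\bar u}_t.
\]
Pair this with $Z_t^i$ and integrate by parts in $t$ to obtain
\[
\Big|\int_I\langle\Lift_tn_t^i,Z_t^i\rangle\,dt\Big|\le\varepsilon_1(\Lambda)\int_I\big(\|u_t\|\,\|\dot Z_t^i\|+\|\dot u_t\|\,\|Z_t^i\|\big)\,dt.
\]
The norms of $u_t$ and $\dot u_t$ do not depend on $\Lambda$. Summing over $i$ and using \eqref{eq:ident} and \eqref{eq:Zbound},
\begin{equation}\label{eq:final}
\int_I\!\int\chi(t,x)\,g'(y)\,r^2\,d\lambda_t\,dt\le C_3\,\varepsilon_1(\Lambda)\,\|g\|_{C^2},
\end{equation}
where $C_3$ is independent of $\Lambda$ and $g$.

For $g=\arctan$ the left side is positive, so $\varepsilon_1(\Lambda)>0$. Suppose now that some $\lambda_t$, $t\in I$, has width at most $L$. Since $|\dot y_t|\le K$, almost all particles keep $y$ in one interval of length $L+2K$ throughout $I$. Choose $g$ with $g'=1$ on that interval and $\|g\|_{C^2}\le C_4(1+L)$, where $C_4$ depends only on $K$. The left side of \eqref{eq:final} is then $\int_I\int\chi\,d\mu_t\,dt$, a positive number that does not depend on $\Lambda$. This gives $\varepsilon_1(\Lambda)\ge c/(1+L)$. \qed

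\end{document}
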